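# HAMILTONIAN INTERPOLATION RECOVERS THE TRUE MOTION, UP TO CIRCLE SYMMETRIES, AT ALMOST EVERY FRAME INTERVAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep physical models are used to fill in the motion between video frames, although they are trained and tested only at the frames. Existing guarantees that this motion is the true one require a short frame interval. We remove that requirement for every smooth Hamiltonian system on a compact energy region. For all but countably many frame intervals, a latent model that fits the frames exactly and stays on the data manifold shows the true motion composed with a circle symmetry of the system. Thus the wagon-wheel effect is the only ambiguity. If there is no such symmetry, then at almost every frame interval a Hamiltonian model in canonical coordinates with generalization error $\varepsilon$ has interpolation error $O(\varepsilon^\theta)$ for every $\theta<s/(s+d)$. Here $d$ is the dimension and $s\ge 2d+4$ is the smoothness of the learned vector field. The threshold $s/(s+d)$ is optimal for the underlying local estimate. The Hamiltonian structure is essential for this rate: for neural ODEs and for unconstrained autoencoders, stability can be at best logarithmic at every frame interval.

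## 1 INTRODUCTION

Hamiltonian neural networks (Greydanus et al., 2019) learn an equation of motion

$$\frac{\mathrm dz}{\mathrm dt}=S\nabla H(z),\tag{1}$$

where $S$ is an invertible skew-symmetric matrix and $H$ is the energy. With an autoencoder, they can be trained on video frames taken at an interval $T$ and then run for a fraction of $T$ to produce new frames. This use is called Hamiltonian interpolation, and it is most valuable when $T$ is large.

The manuscript that motivates this work (Anonymous, n.d.) asks whether a small generalization error justifies such an interpolation. Its Theorem 4.9 states that an accurate learned symplectic map is close to the time map of some Hamiltonian flow. That comparison is made only at the frame times. It leaves open whether the interpolated frames show what happened, and even whether they have the right energy.

There is a clear obstacle. A wheel that makes one extra turn between frames produces the same video. In the linearized problem, every component whose frequency is a nonzero multiple of $2\pi/T$ is invisible. A nonlinear system typically has a continuum of frequencies and arbitrarily high harmonics, so its spectrum cannot be kept away from these values.

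We show that there is nevertheless no upper limit on $T$. We make no assumption of integrability, mixing or band limitation. Our contributions are the following (see also Table 1).

- **Identifiability from images.** Outside a countable set of intervals, the only ambiguity is a circle symmetry of the true system. A simple criterion, satisfied by the pendulum and the double pendulum, rules out all such symmetries (Theorem 4.2).
- **A sharp error bound.** At almost every interval, the generalization error of a Hamiltonian model controls its energy error and, in the absence of circle symmetries, its interpolation error (Theorem 4.4). This gives a bound in the number of trajectories (Corollary 4.5). The exponent of the local estimate is optimal (Theorem 4.6).
- **The role of the structure.** On some systems no polynomial bound holds for general vector fields, even those that conserve volume and the true energy (Theorem 4.7).

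Table 1: Scope of the closest theoretical results.

| | Anonymous (n.d.) | Zeng et al. (2022) | Hu et al. (2026) | This paper |
|---|---|---|---|---|
| Arbitrarily large frame interval | yes | | | yes |
| Identifies the motion between frames | | yes | yes | yes |
| Error bound for that motion | | | yes | yes |
| Treats latent variables | yes | | | yes |

## 2 RELATED WORK

Benettin & Giorgilli (1994) interpolate an analytic symplectic map by a Hamiltonian flow when the map is close to the identity. Hu et al. (2026) prove finite-sample bounds for learning a Hamiltonian from random trajectories, with a bias that vanishes as the time step tends to zero. Zeng et al. (2022) give a Nyquist-type condition under which a vector field is recovered from the principal logarithm of the Koopman operator. They work on an invariant subspace where the generator is bounded, and leave the unbounded case open. Yang et al. (2026) study the choice of latent coordinates in Hamiltonian world models. Recovery from low-frequency data is known for a class of reversible diffusions (Nickl, 2024), whose generators have real spectrum.

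Our proofs adapt several known ideas.

- Discarding countably many times because of Koopman eigenvalues is classical (Pugh & Shub, 1971). So are the rigidity of a circle action at a fixed point (Bochner, 1945) and the lower bound for periods (Yorke, 1969).
- Counting almost orthogonal quasimodes (Stefanov, 1999) and bounding a resolvent at most frequencies (Lafontaine et al., 2021) come from scattering theory.
- For a rigid rotation, our linearized problem is boxcar deconvolution (Johnstone & Raimondo, 2004).
- The passage from linear to nonlinear stability follows Stefanov & Uhlmann (2009).
- Our examples use the tori of Zehnder (1987) and the pseudomode mechanism of Davies (1999).

## 3 DEEP PHYSICAL MODELS, CIRCLE SYMMETRIES AND SUMMARY OF EXISTING TOOLS

### 3.1 THE SYSTEM AND THE MODELS

The phase space $P$ is a symplectic manifold of dimension $d\ge2$, with Liouville measure $\mu$ and a fixed Riemannian metric. Equation (1) is the basic example. All Hamiltonians on $P$ are supported in a fixed compact set $P_0$, which is arranged by a cutoff away from the data. We write $X_K$ and $\phi_K^t$ for the vector field and flow of a Hamiltonian $K$. The true Hamiltonian $H$ is smooth, and $X=X_H$, $\phi^t=\phi_H^t$.

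The data fill a compact connected component $M\subset P_0$ of a set $\{a\le H\le b\}$, where $a<b$. We require $\mathrm dH\neq0$ at the points of $M$ where $H\in\{a,b\}$. Thus $M$ is an invariant manifold with smooth, possibly empty, boundary. A smooth embedding $g:P\to\mathbb R^{n_d}$ maps states to frames. As in Anonymous (n.d.), a frame therefore determines the state. The frame interval is $T>0$, and $\nu=2\pi/T$.

A model consists of an encoder $f_{\rm NN}$, a decoder $g_{\rm NN}$, and a Hamiltonian $K$ with a complete flow on the latent space. Put $e=f_{\rm NN}\circ g$. The frame predicted at time $t$ from the state $z\in M$ is

$$\hat x_t(z)=g_{\rm NN}(\phi_K^t(e(z))).$$

Define

$$\mathcal E_t=\|\hat x_t-g\circ\phi^t\|_{L^2(M)},\qquad \mathcal E=\mathcal E_T,\qquad \mathcal I=\sup_{0\le t\le T}\mathcal E_t.$$

We call $\mathcal E$ the *generalization error* and $\mathcal I$ the *interpolation error*. Test data measure only $\mathcal E$.

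### 3.2 CIRCLE SYMMETRIES

**Definition 3.1** *A circle symmetry is the flow $\rho^u:M\to M$ of a $C^1$ vector field that commutes with every $\phi^t$ and satisfies $\rho^1=\mathrm{Id}$.*

For any circle symmetry, $\phi^t\circ\rho^{t/T}$ is a flow with the same frames as $\phi^t$. It is Hamiltonian when $\rho$ is. This is the general form of the wagon-wheel effect, and no method can detect it from the frames.

**Definition 3.2** *A hilltop is an equilibrium $z_0\in M$ at which $DX(z_0)$ has $d$ distinct nonzero real eigenvalues.*

For $H=\frac12p^\top\mathsf M(q)^{-1}p+V(q)$, a nondegenerate local maximum of $V$ is a hilltop if $\mathsf M^{-1}\nabla^2V$ has simple eigenvalues there. On a compact configuration space, such a point exists for an open dense set of potentials. The upright positions of the pendulum and the double pendulum are examples.

### 3.3 ANALYTIC TOOLS

Let $\|\cdot\|_r$ be the norm of the complex Sobolev space $\mathcal H^r(M)$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(M,\mu)$. Positive constants $c,C$ may change from line to line. We use the following standard facts.

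**Lemma 3.3 (Gagliardo–Nirenberg inequalities)** *If $r=(1-\theta)r_0+\theta r_1$ with $0\le r_0\le r\le r_1$, then $\|G\|_r\le C\|G\|_{r_0}^{1-\theta}\|G\|_{r_1}^\theta$. If $\theta=(j+d/2)/r<1$, then $\|G\|_{C^j(M)}\le C\|G\|_0^{1-\theta}\|G\|_r^\theta$.*

**Lemma 3.4 (Weyl bound)** *The Neumann eigenfunctions $\varphi_i$ form an orthonormal basis of $L^2(M)$ and an orthogonal basis of $\mathcal H^1(M)$. The numbers $\lambda_i=\|\varphi_i\|_1\ge1$ satisfy $\#\{i:\lambda_i\le\ell\}\le C\ell^d$.*

The norm dual to $\|\cdot\|_1$ is then given by $\|G\|_{-1}^2=\sum_i\lambda_i^{-2}|\langle G,\varphi_i\rangle|^2$.

**Lemma 3.5 (Birman & Solomyak, 1967)** *For $s>d/2$, a bounded set of $\mathcal H^s$ functions supported in $P_0$ has an $r$-net in the uniform norm with at most $\exp(Cr^{-d/s})$ elements.*

Finally, set

$$U_tG=G\circ\phi^t,\qquad A_t=\int_0^tU_u\,\mathrm du.$$

These operators commute and are bounded on each $\mathcal H^r(M)$, locally uniformly in $t$. Regarding $X$ as a derivation, we have $XA_t=A_tX=U_t-1$. Since the flow preserves $M$ and $\mu$, the operator $U_t$ is unitary on $L^2$, and $\langle XG,G'\rangle=-\langle G,XG'\rangle$ for $G,G'\in\mathcal H^1$.

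## 4 MAIN RESULTS

### 4.1 IDENTIFIABILITY OF THE MOTION FROM IMAGES

We begin with models whose reconstruction loss and latent prediction loss both vanish.

**Assumption 4.1** *The maps $e$, $g_{\rm NN}$ and $K$ are $C^2$, and on $M$ we have $g_{\rm NN}\circ e=g$ and $\phi_K^T\circ e=e\circ\phi^T$.*

**Theorem 4.2** *There is a countable set $\Sigma_0$, depending only on $H$ and $M$, such that the following holds for every $T\notin\Sigma_0$ and every model satisfying Assumption 4.1.*

*(i) If the latent flow preserves $e(M)$, then there is a circle symmetry $\rho$ with*

$$\hat x_t=g\circ\phi^t\circ\rho^{t/T}\qquad\text{for all }t.$$

*(ii) If $M$ contains a hilltop, then every circle symmetry is trivial. If in addition the latent dimension is $d$, then $\hat x_t=g\circ\phi^t$ for all $t$, with no assumption that $e(M)$ is preserved.*

The proof is in Appendix A.1. The encoder need not be symplectic. For example, suppose that videos of a double pendulum cover an energy range containing that of the upright position in its interior. Then every exact four-dimensional latent model shows the true motion, however many swings occur between frames, unless $T\in\Sigma_0$.

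### 4.2 FROM THE GENERALIZATION ERROR TO THE INTERPOLATION ERROR

For the quantitative result we consider Hamiltonian neural networks acting on the phase space itself. Theorem 4.7 will show that some restriction of this kind is necessary.

**Assumption 4.3** *The latent space is $P$, with $e=\mathrm{Id}$ and $g_{\rm NN}=g$. The learned Hamiltonian belongs to*

$$\mathcal K_{s,R}=\{K:\ \operatorname{supp}K\subset P_0,\ \|K\|_{\mathcal H^{s+1}(P)}\le R\}.$$

**Theorem 4.4** *Let $\tau>d$. There is a set $\Sigma_\tau\subset(0,\infty)$ of Hausdorff dimension at most $(d+1)/(\tau+1)$, and hence of measure zero, with the following property. For every $T\notin\Sigma_\tau$, every integer $s\ge d+\tau+3$ and every $R$, there are $c_0,C>0$ such that all models satisfying Assumption 4.3 obey these bounds.*

*(i) The true energy is nearly conserved between the frames:*

$$\sup_{z\in M,\ 0\le t\le T}|H(\phi_K^tz)-H(z)|\le C\,\mathcal E^{\,1-(d+\tau+1)/s}.$$

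*(ii) If $\|X_K-X\|_{L^2(M)}\le c_0$, then*

$$\mathcal I\le C\,\mathcal E^{\,s/(s+\tau)},\qquad \|X_K-X\|_{L^2(M)}\le C\,\mathcal E^{\,(s-1)/(s+\tau)}.\tag{2}$$

*(iii) If every circle symmetry is trivial, then (2) holds for all $K\in\mathcal K_{s,R}$.*

*(iv) If $P=\mathbb R^d$ and $L_0<2\pi/T$, then, whatever the symmetries, (2) holds for all $K\in\mathcal K_{s,R}$ with $\sup_M\|DX_K-DX\|\le L_0$. Here $C$ also depends on $L_0$.*

The proof is in Appendices A.2 and A.3. To first order, the data determine the time integral $A_T(K-H)$. Information is lost when $X$ has an accurate approximate eigenfunction at a frequency $k\nu\ne0$. Approximate eigenfunctions at different frequencies are almost orthogonal, so only about $\ell^d$ of them fit at spatial resolution $1/\ell$. Almost every frame rate avoids their frequencies at all resolutions.

Taking $\tau=d+1/n$ for $n=1,2,\dots$ shows that, for almost every $T$ and every $s\ge2d+4$, the first bound in (2) holds with any exponent below $s/(s+d)$. Outside the set $\bigcap_n\Sigma_{d+n}$, which has Hausdorff dimension zero, the exponents can be made arbitrarily close to one by taking $s$ large.

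In part (iv), the Nyquist-type condition concerns only the error of the model. The system itself may be arbitrarily fast.

The harmonic oscillator $H=|z|^2/2$ shows that two restrictions are needed. The model $K=H+\pi|z|^2/T$ has $\mathcal E=0$, so the threshold $2\pi/T$ cannot be raised. At $T=2\pi$, the model $H\circ\psi$ has $\mathcal E=0$ for every symplectic map $\psi$ supported inside $M$, so exceptional intervals do occur.

We now turn to trajectory data. Draw $m$ initial states independently from a density bounded below on $M$, and observe the same number of consecutive frame pairs on each trajectory. Let $\widehat{\mathcal E}(K)$ be the root mean square of the one-step prediction errors over all these pairs.

**Corollary 4.5** *In the setting of Theorem 4.4(iii), with probability at least $1-\delta$, every $K\in\mathcal K_{s,R}$ satisfies*

$$\mathcal I(K)\le C\Big(\widehat{\mathcal E}(K)+m^{-s/(2s+d)}+\sqrt{\log(1/\delta)/m}\Big)^{s/(s+\tau)}.$$

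The proof is in Appendix A.4. For large $s$, the sampling term approaches the parametric rate $m^{-1/2}$ while $T$ stays fixed.

The theorem also applies to networks that learn a map $h_{\rm NN}$ instead of a flow. Suppose that $H\in\mathcal K_{s,R}$ and that $h_{\rm NN}$ has generalization error $\varepsilon$. Then some $K\in\mathcal K_{s,R}$ satisfies $\|g\circ\phi_K^T-g\circ h_{\rm NN}\|_{L^2(M)}\le\varepsilon$. Every such $K$ has $\mathcal E\le2\varepsilon$, so under (iii) every such interpolation is close to the true motion.

### 4.3 OPTIMALITY OF THE EXPONENT AND NECESSITY OF THE STRUCTURE

**Theorem 4.6** *For every even $d\ge2$ there is a system with the following property. For every $T>0$ and every integer $s\ge2d+4$, there are $R$ and $K_j\in\mathcal K_{s,R}$ such that $\|X_{K_j}-X\|_{L^2(M)}\to0$ and, for large $j$,*

$$\mathcal E(K_j)\le Cj^32^{-j(s+d)},\qquad \mathcal I(K_j)\ge c\,2^{-js}.$$

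*Hence the bound on $\mathcal I$ in Theorem 4.4(ii) fails for every exponent above $s/(s+d)$.*

**Theorem 4.7** *There is a system with $d=6$ and the following property. For every $T>0$ and $n\ge1$, there are smooth diffeomorphisms $\psi_\sigma$ that preserve $\mu$ and $H$ and tend to the identity in $C^n$ as $\sigma\to0$, such that the model*

$$e=\psi_\sigma,\qquad g_{\rm NN}=g\circ\psi_\sigma^{-1},\qquad K=H$$

*satisfies $\mathcal E\le C\exp(-c/\sigma)$ and $\mathcal I\ge c\,\sigma^{3n+3}$.*

The proofs are in Appendices A.5 and A.6. In Theorem 4.7, no bound can decay faster than a power of $1/\log(1/\mathcal E)$. The same predictions are made without an autoencoder by the ODE with vector field $\psi_\sigma^*X$. This field conserves volume and the true energy, and tends to $X$ in $C^{n-1}$. Yet Theorem 4.4(ii) applies to this system too. Using the correct symplectic structure thus changes the stability from at best logarithmic to nearly Lipschitz.

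## 5 CONCLUSION

For almost every frame interval, a small generalization error certifies that a smooth Hamiltonian model nearly conserves the true energy between frames. If the system has no circle symmetry, it also certifies the interpolated motion. With a free autoencoder the motion remains identifiable, but there is no general polynomial rate.

The constants depend on the system and on $T$, and those in the global statements come from compactness. We have not analyzed optimization or numerical integration. It remains open whether free autoencoders achieve a polynomial rate for typical systems.

## REFERENCES

Anonymous. Generalization error analysis of deep physical models with latent variables trained on trajectory data. Manuscript, n.d.

G. Benettin and A. Giorgilli. On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms. *J. Stat. Phys.* 74, 1994.

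M. Birman and M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73, 1967.

S. Bochner. Compact groups of differentiable transformations. *Ann. of Math.* 46, 1945.

E. B. Davies. Semi-classical states for non-self-adjoint Schrödinger operators. *Comm. Math. Phys.* 200, 1999.

S. Greydanus, M. Dzamba and J. Yosinski. Hamiltonian neural networks. *NeurIPS*, 2019.

J. Hu, D. Martín de Diego, J.-P. Ortega and M. Vaquero. Learning Hamiltonians from trajectory data with kernel methods. arXiv:2610.17835, 2026.

I. Johnstone and M. Raimondo. Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* 32, 2004.

D. Lafontaine, E. Spence and J. Wunsch. For most frequencies, strong trapping has a weak effect in frequency-domain scattering. *Comm. Pure Appl. Math.* 74, 2021.

R. Nickl. Consistent inference for diffusions from low frequency measurements. *Ann. Statist.* 52, 2024.

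C. Pugh and M. Shub. Ergodic elements of ergodic actions. *Compositio Math.* 23, 1971.

P. Stefanov. Quasimodes and resonances: sharp lower bounds. *Duke Math. J.* 99, 1999.

P. Stefanov and G. Uhlmann. Linearizing non-linear inverse problems and an application to inverse backscattering. *J. Funct. Anal.* 256, 2009.

B. Yang, J. Li, S. Cui and C. Zhang. I-HWM: Identifiable phase space for Hamiltonian world models. arXiv:2612.22529, 2026.

J. Yorke. Periods of periodic solutions and the Lipschitz constant. *Proc. Amer. Math. Soc.* 22, 1969.

E. Zehnder. Remarks on periodic solutions on hypersurfaces. In *Periodic Solutions of Hamiltonian Systems and Related Topics*, 1987.

Z. Zeng, Z. Yue, A. Mauroy, J. Gonçalves and Y. Yuan. A sampling theorem for exact identification of continuous-time nonlinear dynamical systems. arXiv:2204.14021, 2022.

## APPENDIX: PROOFS OF THE THEOREMS

### A.1 PROOF OF IDENTIFIABILITY

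Call a nonzero continuous complex vector field $Y$ on $M$ an *eigenfield* of frequency $\xi\in\mathbb R$ if $(\phi^t)^*Y=\mathrm e^{i\xi t}Y$ for all $t$.

**Lemma A.1** *The frequencies of eigenfields form a countable set.*

*Proof.* Choose a uniformly dense sequence $Y_j$ in the set of eigenfields, with frequencies $\xi_j$. Let $I(z)$ be the set of $j$ for which $Y_j(z)$ is not in the span of $Y_1(z),\dots,Y_{j-1}(z)$. This set is a Borel function of $z$ and is constant along orbits.

By density, every eigenfield $Y$, of frequency $\xi$ say, has a unique expansion

$$Y(z)=\sum_{j\in I(z)}c_j(z)Y_j(z).$$

Put $c_j(z)=0$ for $j\notin I(z)$. The $c_j$ are Borel, and uniqueness gives $c_j\circ\phi^t=\mathrm e^{i(\xi-\xi_j)t}c_j$.

Some $c_j$ is nonzero on a set of positive measure. Then $c_j/(1+|c_j|)$ is an $L^2$ eigenfunction of $U_t$ with frequency $\xi-\xi_j$. A unitary group on a separable space has only countably many such frequencies. ∎

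**Lemma A.2** *Suppose that $M$ contains a hilltop. Let $Z$ be a $C^1$ vector field on $M$, invariant under all $\phi^t$, whose local flow $\zeta^t$ satisfies $\zeta^T=\mathrm{Id}$ near each interior zero of $Z$. Then $Z=0$.*

*Proof.* The hilltop $z_0$ is an interior point. With $Q=DX(z_0)$, invariance gives $Z(z_0)=\exp(tQ)Z(z_0)$, so $Z(z_0)=0$. Differentiating the invariance relation shows that $DZ(z_0)$ commutes with $Q$. It is therefore real and diagonal in the eigenbasis of $Q$. Since $\exp(T\,DZ(z_0))=I$, it vanishes.

The set of interior points where $Z=0$ and $DZ=0$ is thus nonempty, and it is relatively closed. Let $z_1$ belong to it. In a chart, for $z$ near $z_1$,

$$0=\zeta^Tz-z=\int_0^TZ(\zeta^tz)\,\mathrm dt=\Big(\int_0^TD\zeta^t(z)\,\mathrm dt\Big)Z(z).$$

The matrix equals $TI$ at $z_1$, so $Z$ vanishes near $z_1$. The set is therefore also open, and the interior of $M$ is connected. ∎

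*Proof of Theorem 4.2.* Let $\Sigma_0$ consist of the $T$ for which some $2\pi k/T$, with $k\in\mathbb Z\setminus\{0\}$, is the frequency of an eigenfield. It is countable by Lemma A.1.

Since $g_{\rm NN}\circ e=g$, the map $e$ is an embedding of $M$. If the latent flow preserves $e(M)$, or if the latent dimension is $d$, there is a unique $C^1$ field $Y$ on $M$ with $De\,Y=X_K\circ e$. Assumption 4.1 gives $(\phi^T)^*Y=Y$.

Hence $t\mapsto(\phi^t)^*Y$ is continuous and $T$-periodic. Its $k$th Fourier coefficient is either zero or an eigenfield of frequency $k\nu$. For $T\notin\Sigma_0$ only $k=0$ survives. So $Y$ and $Z=Y-X$ are invariant under every $\phi^t$.

In case (i), the flow $\phi_Y^t=e^{-1}\phi_K^te$ commutes with the true flow and satisfies $\phi_Y^T=\phi^T$. Thus $\rho^u=\phi^{-uT}\phi_Y^{uT}$ is a circle symmetry, and $\hat x_t=g\circ\phi_Y^t$ has the stated form.

The first claim of (ii) follows from Lemma A.2. For the second, let $\zeta^t$ be the local flow of $Z$. Whenever $\zeta^tz$ is defined for $0\le t\le T$, the curve $\phi^t\zeta^tz$ is an integral curve of $Y$. Therefore

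$$e(\phi^T\zeta^Tz)=\phi_K^Te(z)=e(\phi^Tz),$$

and $\zeta^Tz=z$. Lemma A.2 gives $Y=X$. Hence $\phi_K^t\circ e=e\circ\phi^t$ for all $t$. ∎

### A.2 PROOF OF THE LINEAR ESTIMATE

For $\ell\in\{1,2,4,\dots\}$ and $0<\delta\le1/\ell$, let $\Omega(\ell,\delta)$ be the set of $\xi\in\mathbb R$ for which some $G\in\mathcal H^2(M)$ satisfies

$$\|G\|_0=1,\qquad \frac1{2\ell}<\|G\|_{-1}\le\frac1\ell,\qquad \|(X-i\xi)G\|_1\le\delta\ell.\tag{3}$$

Write $L=1+\log\ell$.

**Lemma A.3** *The set $\Omega(\ell,\delta)$ lies in $[-C\ell,C\ell]$ and is covered by at most $C\ell^dL$ intervals of length $C\delta L$.*

*Proof.* Skew-symmetry and duality give $\|XG\|_{-1}\le C\|G\|_0$. Thus (3) implies $|\xi|/(2\ell)\le C+\delta\ell$, which is the first claim.

Suppose that $\xi_1<\dots<\xi_J$ in $\Omega(\ell,\delta)$ are separated by at least $\gamma=4\delta(1+\log J)$. Choose $G_j$ as in (3) and put $r_j=(X-i\xi_j)G_j$. By skew-symmetry,

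$$|\xi_j-\xi_k|\,|\langle G_j,G_k\rangle|=|\langle r_j,G_k\rangle+\langle G_j,r_k\rangle|\le2\delta.$$

The off-diagonal entries in each row of the Gram matrix therefore have absolute sum at most $4\delta(1+\log J)/\gamma=1$. The Gram matrix has norm at most $2$, so $\sum_j|\langle G_j,\varphi_i\rangle|^2\le2$ for every $i$.

The modes with $\lambda_i>4\ell$ contribute at most $1/(16\ell^2)$ to $\|G_j\|_{-1}^2$. Summing the remaining contributions over $j$ and using Lemma 3.4 gives

$$\frac{3J}{16\ell^2}\le2\sum_{\lambda_i\le4\ell}\lambda_i^{-2}\le C\ell^{d-2}L.$$

Hence $J\le C_1\ell^dL$.

Now fix $J=\lfloor C_1\ell^dL\rfloor+1$ and the corresponding $\gamma\le C\delta L$. A maximal $\gamma$-separated subset of $\Omega(\ell,\delta)$ has fewer than $J$ points. The intervals of radius $\gamma$ around them give the cover. ∎

**Proposition A.4** *For each $\tau>d$ there is a set $\Sigma_\tau$ of Hausdorff dimension at most $(d+1)/(\tau+1)$ such that, for $T\notin\Sigma_\tau$, every integer $s\ge1$ and all $G\in\mathcal H^{s+1}(M)$,*

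$$\|G\|_1\le C\|A_TG\|_1+C\|(U_T-1)G\|_1^{s/(s+\tau)}\|G\|_{s+1}^{\tau/(s+\tau)}.\tag{4}$$

*Proof. Step 1: the exceptional set.* For $0<\eta\le1$, let $\mathcal B_\eta$ be the set of $\nu>0$ such that $k\nu\in\Omega(\ell,\eta\ell^{-\tau})$ for some dyadic $\ell$ and some integer $k\ne0$.

Fix $\nu_0>0$ and $\beta\in((d+1)/(\tau+1),1)$. For $\nu\ge\nu_0$, only $|k|\le C\ell$ can occur. By Lemma A.3, the set $\mathcal B_\eta\cap[\nu_0,\infty)$ is covered by intervals whose lengths, raised to the power $\beta$, sum to at most

$$C\sum_\ell\ \sum_{1\le k\le C\ell}\ell^dL\Big(\frac{\eta\ell^{-\tau}L}{k}\Big)^\beta\le C\eta^\beta\sum_\ell L^2\ell^{d+1-\beta(\tau+1)}\le C\eta^\beta.$$

Letting $\eta\to0$ shows that $\Sigma_\tau=\{T:2\pi/T\in\bigcap_\eta\mathcal B_\eta\}$ satisfies the dimension bound.

*Step 2: one frequency.* Let $T\notin\Sigma_\tau$, and choose $\eta$ with $\nu\notin\mathcal B_\eta$. Given $G$ with $\|G\|_0=1$, choose $\ell$ by the middle condition of (3). Since $1\le\|G\|_1\|G\|_{-1}$, we have $\ell\le\|G\|_1$. Thus, for all $k\neq0$,

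$$\|(X-ik\nu)G\|_1>\eta\ell^{1-\tau}\ge\eta\|G\|_1^{1-\tau}.$$

Let $\Lambda>0$. If $\|G\|_1\le\Lambda$, use this inequality. Otherwise use $\|G\|_1^{s+1}\le C\|G\|_{s+1}$, from Lemma 3.3. In either case,

$$\|G\|_1\le C\Lambda^\tau\|(X-ik\nu)G\|_1+C\Lambda^{-s}\|G\|_{s+1}.\tag{5}$$

By homogeneity, (5) holds for all $G$. The constant is independent of $k\ne0$ and $\Lambda$.

*Step 3: summation over frequencies.* Put

$$B_k=\frac1T\int_0^T\mathrm e^{-ik\nu t}U_t\,\mathrm dt.$$

These operators are uniformly bounded on each $\mathcal H^r$, and $(X-ik\nu)B_k=(U_T-1)/T$. Parseval's identity for Hilbert-space-valued functions gives

$$\sum_k\|B_kG\|_r^2=\frac1T\int_0^T\|U_tG\|_r^2\,\mathrm dt\le C\|G\|_r^2.\tag{6}$$

Next,

$$B_k^2G=\frac1{T^2}\int_0^{2T}\min(t,2T-t)\,\mathrm e^{-ik\nu t}U_tG\,\mathrm dt$$

is the $k$th Fourier coefficient on $[0,T]$ of the function

$$t\mapsto U_t\big[(t/T)G+(1-t/T)U_TG\big].$$

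For $t$ in a fixed neighborhood of $T$, this function has $\mathcal H^1$ norm at least $c\|G\|_1$. Hence $\|G\|_1^2\le C\sum_k\|B_k^2G\|_1^2$.

For $k=0$ we have $\|B_0^2G\|_1\le C\|A_TG\|_1$. For $k\neq0$, inequality (5) applied to $B_k^2G$ gives

$$\|B_k^2G\|_1\le C\Lambda^\tau\|B_k(U_T-1)G\|_1+C\Lambda^{-s}\|B_kG\|_{s+1}.$$

Squaring, summing and using (6), we obtain

$$\|G\|_1\le C\big(\|A_TG\|_1+\Lambda^\tau\|(U_T-1)G\|_1+\Lambda^{-s}\|G\|_{s+1}\big).$$

Minimizing over $\Lambda$ proves (4). ∎

### A.3 PROOF OF THE INTERPOLATION ERROR BOUND

For the values of $s$ under consideration, $\mathcal K_{s,R}$ is compact in $C^3$ by Sobolev embedding. Write

$$F=K-H,\qquad V=X_F,\qquad v_j=\|V\|_{C^j(M)}.$$

Subtract a constant so that $F$ has mean zero on $M$. Then $A_tF$ also has mean zero, and Poincaré's inequality makes $\|A_tF\|_1$ comparable to $\|\mathrm dA_tF\|_0$.

**Lemma A.5** *For every $T>0$, uniformly for $K\in\mathcal K_{s,R}$ and $0\le t\le T$,*

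$$c\|A_tF\|_1-Cv_0v_1\le\mathcal E_t\le C\|A_tF\|_1+Cv_0v_1.$$

*Proof.* Put $g_t=g\circ\phi^t$ and let $z\in M$. Differentiating $g_{t-u}(\phi_K^uz)$ in $u$ gives

$$g(\phi_K^tz)-g(\phi^tz)=\int_0^t(Vg_{t-u})(\phi_K^uz)\,\mathrm du.$$

The true orbit stays in $M$ and solves the equation of $X_K$ with residual at most $v_0$. By Gronwall's inequality, $\operatorname{dist}(\phi_K^uz,\phi^uz)\le Cv_0$.

The function $Vg_{t-u}$ has bounded second derivatives, and its first derivatives on $M$ are $O(v_1)$. By Taylor's formula at $\phi^uz$, replacing $\phi_K^uz$ by $\phi^uz$ changes the integral by $O(v_0v_1+v_0^2)=O(v_0v_1)$.

Since $\phi^u$ is symplectic, $(\phi^u)^*X_F=X_{U_uF}$. The new integral is therefore $Dg_t(z)X_{A_tF}(z)$. The linear maps $Dg_t(z)$ are uniformly bounded above and below, so taking $L^2$ norms proves the lemma. ∎

*Proof of Theorem 4.4(i).* Let $w=(U_T-1)K$ on $M$. The model conserves $K$, so

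$$w=K\circ\phi^T-K\circ\phi_K^T.$$

As $g$ is bi-Lipschitz on $P_0$, this gives $\|w\|_0\le C\mathcal E$. Also $\|w\|_{s+1}\le C$, so $\|w\|_2\le C\mathcal E^{1-2/(s+1)}$.

Apply (4), with $s-1$ in place of $s$, to $G=XK$. Here $A_TG=w$ and $(U_T-1)G=Xw$. Together with Lemma 3.3, this yields $\sup_M|XK|\le C\mathcal E^\theta$, where

$$\theta=\Big(1-\frac2{s+1}\Big)\Big(1-\frac\tau{s-1+\tau}\Big)\Big(1-\frac d{2s}\Big)\ge1-\frac{d+\tau+1}s.$$

Because $\mathrm dH\ne0$ on $\partial M$, there is a neighborhood $N$ of $M$ on which $\operatorname{dist}(z',M)\le C\operatorname{dist}(H(z'),[a,b])$. For $z\in M$, put $y(t)=H(\phi_K^tz)-H(z)$. Since $X_KH=-XK$ and $XK$ is uniformly Lipschitz,

$$|y'(t)|\le C\mathcal E^\theta+C|y(t)|$$

while the orbit stays in $N$. Gronwall's inequality gives $|y|\le C\mathcal E^\theta$. For small $\mathcal E$, this also prevents the orbit from leaving $N$ before time $T$. For $\mathcal E$ bounded away from zero, the claim follows by enlarging $C$. ∎

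*Proof of Theorem 4.4(ii).* Put $\alpha=\|A_TF\|_1$, and note that $\|F\|_{s+1}\le C$. Lemma 3.3 gives

$$\|(U_T-1)F\|_1=\|XA_TF\|_1\le C\|A_TF\|_2\le C\alpha^{1-1/s}.$$

Applying (4) to $F$, we get

$$\|F\|_1\le C\alpha^{(s-1)/(s+\tau)}.\tag{7}$$

For $G=A_tF$ we have $A_TG=A_tA_TF$ and $(U_T-1)G=(U_t-1)A_TF$. Both have $\mathcal H^1$ norm at most $C\alpha$. A second application of (4) gives

$$\sup_{0\le t\le T}\|A_tF\|_1\le C\alpha^{s/(s+\tau)}.\tag{8}$$

By Lemma 3.3 applied to $V$, and by (7),

$$v_0v_1\le C\|F\|_1^{2-(d+1)/s}\le C\alpha^p,\qquad p=\frac{(2s-d-1)(s-1)}{s(s+\tau)}.$$

The numerator of $p$ exceeds the denominator by $s(s-d-\tau-3)+d+1>0$, so $p>1$.

Lemma A.5 at $t=T$ now gives $\alpha\le C\mathcal E+C\alpha^p$. Since $\alpha\le C\|V\|_0\le Cc_0$, the last term is absorbed when $c_0$ is small. Thus $\alpha\le C\mathcal E$. The bounds (2) follow from (7), (8) and Lemma A.5. ∎

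*Proof of Theorem 4.4(iii) and (iv).* In each case, the admissible $K$ with $\|V\|_0\ge c_0$ form a compact subset of $C^3$, on which $\mathcal E$ is continuous. The left sides of (2) are bounded. It therefore suffices to show that $\mathcal E$ has no zero on this set.

Suppose $\mathcal E(K)=0$. The proof of (i) gives $XK=0$ on $M$. Hence $X_K$ is tangent to $\partial M$ and commutes with $X$ on $M$. The flow of $V$ on $M$ is then $\phi^{-t}\phi_K^t$, and its time-$T$ map is the identity. So $TV$ generates a circle symmetry. In case (iii), this forces $V=0$ on $M$, a contradiction.

In case (iv), let $z(t)$ be an orbit of $V$ in $M$. Its velocity is $T$-periodic with mean zero, and $|\ddot z|\le L_0|\dot z|$. Wirtinger's inequality gives

$$\frac{2\pi}T\|\dot z\|_{L^2(0,T)}\le\|\ddot z\|_{L^2(0,T)}\le L_0\|\dot z\|_{L^2(0,T)}.$$

Again $V=0$ on $M$, a contradiction. ∎

### A.4 PROOF OF THE BOUND FOR TRAJECTORY DATA

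By Lemma 3.5, the fields $X_K$ with $K\in\mathcal K_{s,R}$ have a uniform $r$-net of size $N\le\exp(Cr^{-d/s})$, chosen within the class.

Fix an element of the net, and let $\zeta_j$ be its mean squared one-step error on trajectory $j$. These variables are independent, identically distributed and lie in a fixed interval $[0,B]$. Invariance of $\mu$ and the lower bound on the density give $\mathbb E\zeta_j\ge c\,\mathcal E^2$.

By the multiplicative Chernoff bound, their average is below $\frac12\mathbb E\zeta_j$ with probability at most $\exp(-m\,\mathbb E\zeta_j/(8B))$. A union bound shows that, with probability at least $1-\delta$, every element of the net satisfies

$$c\,\mathcal E^2\le2\widehat{\mathcal E}^2+\frac{8B\log(N/\delta)}m.$$

By Gronwall's inequality, replacing $K$ by a nearest element of the net changes $\mathcal E$ and $\widehat{\mathcal E}$ by at most $Cr$. Taking $r=m^{-s/(2s+d)}$ and applying Theorem 4.4(iii) proves Corollary 4.5. ∎

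### A.5 PROOF OF THE OPTIMALITY OF THE EXPONENT

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Fix a smooth function $0\le\chi\le1$ that equals one on $[-1,1]$ and is supported in $(-2,2)$.

*The system.* Take $P=\mathbb T^{d-1}\times\mathbb R$, with coordinates $(q,E)$, and let

$$\omega=(1,\beta,\dots,\beta^{d-2}),\qquad \beta=2^{1/(d-1)}.$$

Choose a constant invertible skew-symmetric matrix $S$ whose last column is $(\omega,0)$. For $H=h(E)$, equation (1) reads $\dot q=h'(E)\omega$, $\dot E=0$.

On $[-1,1]$, set

$$h'(E)=h_0(E)+\sum_{j\ge2}\chi\big(10j^2(E-1/j)\big)\,2^{-j}\big(1+j^32^{j(1-d)}(E-1/j)\big).$$

Here $h_0\ge0$ is smooth, vanishes on $[-3/4,3/4]$, and is positive at $\pm1$. The summands are nonnegative, have disjoint supports, and tend to zero exponentially in every $C^n$ norm. So $h$ is smooth. Extend it with compact support, and take $M=\mathbb T^{d-1}\times[-1,1]$.

*A resonance.* For $k\in\mathbb Z^{d-1}\setminus\{0\}$, the algebraic integer $k\cdot\omega$ has norm at least one in absolute value. Its other conjugates are $O(|k|)$, so $|k\cdot\omega|\ge c|k|^{2-d}$.

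Put $\Lambda=2^j$. The lattice

$$\{(\Lambda^{d-2}k\cdot\omega,\ k_2/\Lambda,\dots,k_{d-1}/\Lambda):k\in\mathbb Z^{d-1}\}$$

has covolume one. By the preceding bound, its nonzero vectors have length bounded below independently of $j$. Minkowski's second theorem then bounds its covering radius. For large $j$, we can therefore choose $k$ with

$$k\cdot\omega=\Lambda\nu+O(\Lambda^{2-d}),\qquad c\Lambda\le|k|\le C\Lambda.$$

On the interval $|E-1/j|\le1/(10j^2)$, the frequency $\xi(E)=h'(E)\,k\cdot\omega$ is the affine function

$$\xi(E)=\big(\nu+O(\Lambda^{1-d})\big)\big(1+j^3\Lambda^{1-d}(E-1/j)\big).$$

For large $j$, it equals $\nu$ at a point $E_j=1/j+O(j^{-3})$ of this interval.

*The models.* Set $K_j=H+F$, where

$$F=\Lambda^{-s-1/2}\chi(\Lambda(E-E_j))\cos(k\cdot q).$$

The support has volume $O(1/\Lambda)$. Hence $\|F\|_{s+1}\le C$, $\|F\|_1\le C\Lambda^{-s}$, and

$$v_0v_1\le C\Lambda^{2-2s}\le C\Lambda^{-s-d}.$$

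With $a_t(\xi)=\int_0^t\mathrm e^{i\xi u}\,\mathrm du$, we have

$$A_tF=\Lambda^{-s-1/2}\chi(\Lambda(E-E_j))\operatorname{Re}\big(\mathrm e^{ik\cdot q}a_t(\xi(E))\big).$$

On the support, $|\xi'|\le Cj^3\Lambda^{1-d}$ and $|\xi-\nu|\le Cj^3\Lambda^{-d}$. Since $a_T(\nu)=0$, it follows that $\|A_TF\|_1\le Cj^3\Lambda^{-s-d}$. Since $|a_{T/2}(\nu)|=2/\nu$, the $q$-derivatives give $\|A_{T/2}F\|_1\ge c\Lambda^{-s}$. Lemma A.5 now proves Theorem 4.6. ∎

### A.6 PROOF OF THE LOGARITHMIC INSTABILITY

*The system.* Let $Q=\begin{pmatrix}2&1\\1&1\end{pmatrix}$, and let $v$ be an eigenvector with $Qv=\mathrm e^\kappa v$, $\kappa>0$. Let $N$ be the quotient of $\mathbb T^2\times\mathbb R$ by $(y,u)\mapsto(Qy,u+1)$.

On $P=N\times\mathbb R\times\mathbb T\times\mathbb R$, with coordinates $(y,u,r,q,p)$, take the symplectic form $\mathrm dy_1\wedge\mathrm dy_2+\mathrm du\wedge\mathrm dr+\mathrm dq\wedge\mathrm dp$ and the Hamiltonian

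$$H=\tfrac12(p^2+r^2)+r\sin q.$$

The set $M=\{H\le1\}$ is compact and connected, with regular boundary. Cut $H$ off outside a neighborhood of it. On $M$ the equations are

$$\dot y=0,\qquad\dot u=r+\sin q,\qquad\dot r=0,\qquad\dot q=p,\qquad\dot p=-r\cos q.$$

For small $\sigma>0$, consider the region

$$\mathcal U=\{p>0,\ |q|<3,\ \sigma^2<H<2\sigma^2,\ |r|<\sigma^2/4\}\cap M.$$

There $p=(2H-r^2-2r\sin q)^{1/2}$ lies in $[\sigma,3\sigma]$. Integrating at fixed $H$ and $r$, define

$$\vartheta=\int_0^q\frac{\mathrm dq'}p,\qquad w=\int_0^q\frac{r+\sin q'}p\,\mathrm dq'.$$

Then $X\vartheta=1$ and $X(u-w)=0$. Moreover,

$$\frac{1-\cos q}{3\sigma}-1\le w\le\frac{1-\cos q}\sigma+1.\tag{9}$$

*The encoder.* Choose a smooth function $\chi_0\ge0$ with maximum one, supported in $(1,2)\times(-1/4,1/4)$. Put

$$f=\sigma^{3n+1}\chi_0(H/\sigma^2,r/\sigma^2)\,\chi(q)\,\mathrm e^{-\kappa w}\cos(\nu\vartheta)$$

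on $\mathcal U$, and $f=0$ elsewhere. Derivatives of $\vartheta$ and $w$ of order $j\ge1$ are $O(\sigma^{-1-2j})=O(\sigma^{-3j})$, and $w\ge-1$. Hence $\|f\|_{C^n}=O(\sigma)$.

Let $\psi_\sigma$ translate $y$ by $f\mathrm e^{\kappa u}v$ and fix the other coordinates. It is well defined on the quotient because $Qv=\mathrm e^\kappa v$. Since $f$ does not depend on $y$, it is a diffeomorphism that preserves $\mu$ and $H$. It tends to the identity in $C^n$.

*The errors.* Represent $z\in M$ with $0\le u<1$, and let $0\le t\le T$. The point $\psi_\sigma^{-1}\phi^t\psi_\sigma z$ differs from $\phi^tz$ by a translation of $y$ by $\Delta_tv$, where

$$\Delta_t=(f\mathrm e^{\kappa u})(z)-(f\mathrm e^{\kappa u})(\phi^tz).$$

The lifted coordinate $u$ stays bounded on this time interval. So, for small $\sigma$, the image error is comparable to $|\Delta_t|$.

If $\Delta_t\neq0$, one endpoint of the orbit segment lies in the support of $f$. The segment then lies in $\mathcal U$, because $H$ and $r$ are conserved and $q$ moves by at most $3\sigma T$. Writing $q_t=q(\phi^tz)$, we obtain

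$$\Delta_t=\sigma^{3n+1}\chi_0\,\mathrm e^{\kappa(u-w)}\big[\chi(q)\cos(\nu\vartheta)-\chi(q_t)\cos(\nu(\vartheta+t))\big].$$

At $t=T$, the bracket equals $(\chi(q)-\chi(q_T))\cos(\nu\vartheta)$, which vanishes for $|q|\le1/2$. Elsewhere (9) gives $w\ge c/\sigma$. Therefore $\mathcal E\le C\exp(-c/\sigma)$.

At $t=T/2$, consider the points with $|q|\le\sigma T/6$ and $\chi_0\ge1/2$. There $|\nu\vartheta|\le\pi/3$, so the bracket equals $2\cos(\nu\vartheta)\ge1$. By (9), $w\le C$ at these points. They form a set of volume at least $c\sigma^4$, since $q$, $p$ and $r$ range over intervals of lengths comparable to $\sigma$, $\sigma$ and $\sigma^2$. Hence

$$\mathcal I\ge\mathcal E_{T/2}\ge c\,\sigma^{3n+3},$$

which proves Theorem 4.7. ∎
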